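# A Note on the Optimal Restricted Isometry Bound for a Given Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest bound on the restricted isometry constant $\delta_{2s}$ that guarantees the recovery of all $s$-sparse vectors by $\ell_1$-minimization from a given number $m\ge 2s$ of real or complex measurements. It equals $\big((m+1-s)^2+s^2\big)/\big((m+1)^2-2s^2\big)>1/\sqrt2$ when $m+1<(2+\sqrt2)s$, and it equals $1/\sqrt2$ otherwise. In each case, recovery fails for a real $m\times(m+1)$ matrix that meets the bound exactly. We also obtain the optimal bound on $\delta_k$ for every order $k$ with $4s/3\le k\le m$.

&nbsp;

Let $A$ be a complex $m\times N$ matrix. We say that $A$ allows $s$-sparse recovery if each $s$-sparse $\mathbf x\in\mathbb C^N$ is the only solution of

$$(\mathrm P_1)\qquad \underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to } A\mathbf z=A\mathbf x .$$

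Sufficient conditions are commonly expressed through the restricted isometry constant $\delta_k$ of Candès and Tao [5], which is the least $\delta\ge0$ satisfying

$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\qquad\text{for all $k$-sparse }\mathbf z\in\mathbb C^N. \tag{1}$$

Candès [4] obtained the condition $\delta_{2s}<\sqrt2-1$. Using the shifting inequality of [2], Foucart [9] gave bounds for complex matrices that vary with $s$, are always at least $0.4652$, and reach about $0.4734$ for large $s$. Andersson and Strömberg [1] obtained $4/\sqrt{41}$, and Cai and Zhang [3] then proved that $\delta_k<\sqrt{1-s/k}$ suffices for $k\ge4s/3$. In particular, $\delta_{2s}<1/\sqrt2$ suffices. This bound is sharp in the sense that the counterexamples of Davies and Gribonval [6] for $k=2s$, and of [3] for general $k$, approach it as $s\to\infty$. The sharpness statements in the recent work [15] are of the same asymptotic kind.

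Here we fix both the sparsity $s$ and the number $m$ of measurements, and we find exactly how far the bounds of [9] can be raised. The answer exceeds the bound of [3] for an explicit range of $m$. Beyond this range, the bound of [3] is attained by a counterexample for every $s$.

It is observed in [9] that the earlier conditions pass from $\mathbb R$ to $\mathbb C$ at no cost. Once $m$ is fixed, this passage is no longer automatic. For a real matrix, the extreme points of the $\ell_1$-unit ball of the real kernel have at most $m+1$ nonzero entries, so any failure already occurs on $m+1$ columns. For a complex matrix this is false. With $\omega=e^{2\pi i/3}$, the matrix

$$\begin{bmatrix}1&1&1&1\\0&1&\omega&\omega^2\end{bmatrix}$$

does not allow $1$-sparse recovery, because it annihilates $(3,-1,-1,-1)$. Its $2\times3$ submatrices all do, because their null vectors have moduli proportional to $(\sqrt3,1,1)$ or $(1,1,1)$. Our proof therefore uses the rank of $A$ rather than the support of a null vector, and it shows that the two fields nevertheless have the same optimal bound.

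Throughout, $s$ and $k$ are integers with $1\le s<k$, and

$$r:=k-s,\qquad \Delta(u):=\frac{u^2+2ru+kr}{u^2+2ku+kr}\quad(u>0).$$

**Theorem 1.** *Let $k\ge 4s/3$ and $m\ge\max\{k,2s\}$, and set*

$$\delta^*:=\Delta\big(\min\{m+1-k,\sqrt{kr}\}\big).$$

*(a) For every $N$, every $A\in\mathbb C^{m\times N}$ with $\delta_k<\delta^*$ allows $s$-sparse recovery.*

*(b) There are a matrix $A\in\mathbb R^{m\times(m+1)}$ with $\delta_k=\delta^*$ and a real $s$-sparse vector that is not the unique solution of $(\mathrm P_1)$.*

*In particular, for $k=2s$ the optimal bound is*

$$\delta^*=\begin{cases}\dfrac{(m+1-s)^2+s^2}{(m+1)^2-2s^2}&\text{if } m+1<(2+\sqrt2)s,\\[2ex] 1/\sqrt2&\text{otherwise.}\end{cases}$$

The function $\Delta$ has its unique minimum at $\sqrt{kr}$, where it equals $\sqrt{1-s/k}$. Part (a) thus improves on [3] exactly when $m+1<k+\sqrt{kr}$, a range that lies below $2k$. Rounded values of $\delta^*$ for $k=2s$ are listed below.

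| | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ | $s=6$ | $s=7$ | $s=8$ |
|---|---|---|---|---|---|---|---|---|
| $m=2s$ | 0.7143 | 0.7647 | 0.8065 | 0.8367 | 0.8592 | 0.8763 | 0.8898 | 0.9006 |
| $m=2s+1$ | 0.7071 | 0.7143 | 0.7391 | 0.7647 | 0.7872 | 0.8065 | 0.8228 | 0.8367 |
| $m=2s+2$ | 0.7071 | 0.7071 | 0.7143 | 0.7303 | 0.7479 | 0.7647 | 0.7801 | 0.7940 |
| least $m$ with $\delta^*=1/\sqrt2$ | 3 | 6 | 10 | 13 | 17 | 20 | 23 | 27 |

Optimality refers to bounds valid for all $N$. We do not determine the best bound for a prescribed $N\ge m+2$. The assumption on $m$ loses nothing: when $N>m$, recovery requires $m\ge2s$, and $\delta_k<1$ requires $m\ge k$. For the orders $2\le k<4s/3$, no gain from $m$ is possible, since the bound $k/(4s-k)$ of Zhang and Li [14] is already attained by a multiple of the orthogonal projection of $\mathbb R^{2s}$ onto $(1,\dots,1)^\perp$, cf. [3].

For $k\ge2s$, we can also describe the worst case below the threshold. Given $0<\delta<1$, we write

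$$\alpha:=1-\delta,\qquad\beta:=1+\delta,\qquad\gamma:=\frac\beta\alpha,\qquad\varphi_\delta(u):=\frac{(\gamma-1)u-r}{(r+u)^2}.$$

The vector $\mathbf v_S$ agrees with $\mathbf v$ on the index set $S$ and vanishes on its complement $\overline S$.

**Theorem 2.** *Let $m\ge k\ge2s$ and $k/(2m+2-k)\le\delta<\delta^*$. The smallest $\rho$ such that*

$$\|\mathbf v_S\|_1\le\rho\,\|\mathbf v_{\overline S}\|_1$$

*for all complex matrices $A$ with $m$ rows and $\delta_k\le\delta$, all $\mathbf v\in\ker A$, and all $S$ of size $s$, is*

$$\rho=\sqrt{s\,\varphi_\delta\big(\min\{m+1-k,\ r/\delta\}\big)}<1 .$$

*This value is attained by a real matrix.*

When $m+1-k\ge r/\delta$, the value is $\delta\sqrt{s/(r(1-\delta^2))}$, which is the known dimension-free constant, see e.g. [15]. For smaller $m$ it is strictly smaller. Both theorems come from an estimate for null vectors and a matching construction.

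**Proposition 3.** *Let $0<\delta<1$, and let $A\in\mathbb C^{m\times N}$ satisfy $\delta_k\le\delta$. For each nonzero $\mathbf v\in\ker A$, there is a real number $u$ with $0<u\le m+1-k$ such that*

$$\|\mathbf v_S\|_2^2\le\varphi_\delta(u)\,\|\mathbf v_{\overline S}\|_1^2\qquad\text{for all $S$ of size $s$.}$$

**Proposition 4.** *Let $0<\delta<1$ and $u>0$ satisfy one of the following:*

1) *$u$ is an integer and $(\gamma-1)u\ge k$;*
2) *$u=r/\delta$, $\delta=\sqrt{r/k}$, and $k\ge4s/3$;*
3) *$u=r/\delta$, $\delta\le\sqrt{r/k}$, and $k\ge2s$.*

*Then, for every integer $m$ with $m+1-k\ge u$, there are a matrix $A\in\mathbb R^{m\times(m+1)}$ with $\delta_k\le\delta$ and a nonzero real $\mathbf v\in\ker A$ such that*

$$\|\mathbf v_S\|_1^2=s\,\varphi_\delta(u)\,\|\mathbf v_{\overline S}\|_1^2\qquad\text{for } S=\{1,\dots,s\}.$$

**Proof of Theorem 1.** By [10, Theorem 4.5], $A$ allows $s$-sparse recovery if and only if

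$$\|\mathbf v_S\|_1<\|\mathbf v_{\overline S}\|_1\qquad\text{for all nonzero $\mathbf v\in\ker A$ and all $S$ of size $s$.}\tag{2}$$

For $u>0$, we have

$$s\,\varphi_\delta(u)<1\iff\gamma<\frac{(u+r)(u+k)}{su}\iff\delta<\Delta(u),\tag{3}$$

and the same equivalences hold with equalities. The expression $\Delta(u)=1-2s/(u+2k+kr/u)$ shows that $\delta^*$ is the minimum of $\Delta$ on $(0,m+1-k]$.

For (a), choose $\delta$ with $\delta_k<\delta<\delta^*$. Proposition 3, the inequality $\|\mathbf v_S\|_1^2\le s\|\mathbf v_S\|_2^2$, and (3) give (2).

For (b), take $u=\min\{m+1-k,\sqrt{kr}\}$ and $\delta=\delta^*$, so that $s\varphi_\delta(u)=1$. If $u=m+1-k$, then $r+u>s$, hence $(\gamma-1)u-r=(r+u)^2/s>s$, and Case 1) of Proposition 4 applies. Otherwise $\delta=\sqrt{r/k}$ and $u=r/\delta$, and Case 2) applies. Either way, we obtain a matrix with $\delta_k\le\delta^*$ for which the distinct vectors $\mathbf v_S$ and $-\mathbf v_{\overline S}$ have the same image and the same $\ell_1$-norm. Part (a) forces $\delta_k=\delta^*$. □

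**Proof of Theorem 2.** The derivative of $\varphi_\delta$ has the sign of $r-\delta u$. The maximum of $\varphi_\delta$ on $(0,m+1-k]$ is therefore reached at $u=\min\{m+1-k,r/\delta\}$. By Proposition 3 the stated $\rho$ is admissible, and $\rho<1$ by (3).

If $u=m+1-k$, the assumption $\delta\ge k/(k+2u)$ reads $(\gamma-1)u\ge k$, and Case 1) of Proposition 4 shows that $\rho$ is attained. If $u=r/\delta$, then

$$\varphi_\delta(r/\delta)=\frac{\delta^2}{r(1-\delta^2)},\tag{4}$$

so that $\rho<1$ reads $\delta^2<r/k$, and Case 3) applies. □

The number of measurements enters Proposition 3 through the next lemma. Its proof uses a weighted form of the volume sampling of [8]. Ratios of elementary symmetric functions appear in this context in [11], and the unbiasedness of volume-sampled least squares is studied in [7]. The trace estimate is a variant of Welch's argument [12].

**Lemma 5.** *Let $B$ be a complex positive semidefinite $M\times M$ matrix of rank at most $d$, and let $1\le r<M$. Assume that its principal submatrices of order $r$ are invertible, and that those of order $2$ have spectral norm at most $\beta$. Let $\boldsymbol\lambda\in\ker B$ have positive entries summing to $1$. Then there is a random $r$-sparse vector $\mathbf w\in\mathbb C^M$, whose entries always sum to $1$, such that*

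$$\mathbb E\,\mathbf w=\boldsymbol\lambda\qquad\text{and}\qquad\mathbb E\,\mathbf w^*B\mathbf w\le\beta\Big(\frac1r-\frac1{d+1}\Big).$$

**Proof.** We may take $\beta=1$. Let $\Lambda=\operatorname{diag}(\boldsymbol\lambda)$ and $C=\Lambda^{1/2}B\Lambda^{1/2}$. Denote by $e_j$ the $j$-th elementary symmetric function of the eigenvalues of $C$, that is, the sum of its principal minors of order $j$, with $e_0=1$. Since $r\le\operatorname{rank}C\le d$, the numbers $e_0,\dots,e_r$ are positive.

We first bound $e_1=\operatorname{tr}C$. Put $b_i=B_{ii}$. The relation $B\boldsymbol\lambda=0$ gives $\sum_{i,j}\lambda_i\lambda_j(b_i+b_j-1)\operatorname{Re}B_{ij}=0$, and hence

$$e_1(1-e_1)-\operatorname{tr}C^2=\sum_{i,j}\lambda_i\lambda_j\Big[\frac{b_i+b_j}2-b_ib_j-|B_{ij}|^2+(b_i+b_j-1)\operatorname{Re}B_{ij}\Big].$$

The bracket vanishes when $i=j$. When $i\ne j$, it depends only on the principal submatrix $H$ indexed by $\{i,j\}$, which satisfies $0\preceq H\preceq I$, and it is unchanged if $H$ is replaced by $I-H$. To bound it, we may therefore assume that $\mu:=(b_i+b_j)/2\le1/2$. As $|B_{ij}|^2\le b_ib_j\le\mu^2$, the bracket is at least $\mu-2\mu^2-(1-2\mu)\mu=0$. Thus $\operatorname{tr}C^2\le e_1(1-e_1)$. The rank assumption gives $\operatorname{tr}C^2\ge e_1^2/d$, so

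$$e_1\le\frac d{d+1}.\tag{5}$$

We now construct $\mathbf w$. For a set $J$ of size $r$, let $B_J$ be the corresponding principal submatrix and let $\lambda^J=\prod_{j\in J}\lambda_j$. With $\mathbf 1$ denoting an all-ones vector, let $\mathbf f_J\in\mathbb C^M$ be $B_J^{-1}\mathbf 1$ extended by zeros, and let $\kappa_J=\mathbf 1^{\mathsf T}\mathbf f_J>0$. For any $\mathbf g\in\mathbb C^M$, consider the matrix

$$\Lambda^{1/2}(B+\mathbf 1\mathbf g^{\mathsf T})\Lambda^{1/2}=C+(\Lambda^{1/2}\mathbf 1)(\Lambda^{1/2}\mathbf g)^{\mathsf T}.$$

The unit vector $\Lambda^{1/2}\mathbf 1$ lies in $\ker C$. In an orthonormal eigenbasis of $C$ starting with this vector, the matrix above is triangular. Its eigenvalues are those of $C$, with one zero replaced by $\mathbf g^{\mathsf T}\boldsymbol\lambda$. Summing its principal minors of order $r$, we find

$$\sum_J\lambda^J\det(B_J)\,(1+\mathbf g^{\mathsf T}\mathbf f_J)=e_r+e_{r-1}\,\mathbf g^{\mathsf T}\boldsymbol\lambda .$$

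Since $\mathbf g$ is arbitrary,

$$\sum_J\lambda^J\det(B_J)=e_r,\qquad\sum_J\lambda^J\det(B_J)\,\mathbf f_J=e_{r-1}\boldsymbol\lambda.\tag{6}$$

Let $\mathbf w$ equal $\mathbf f_J/\kappa_J$ with probability $\lambda^J\det(B_J)\kappa_J/e_{r-1}$. The second identity in (6) shows both that these probabilities sum to $1$ and that $\mathbb E\,\mathbf w=\boldsymbol\lambda$. As $\mathbf f_J^*B\mathbf f_J=\kappa_J$, the first identity gives $\mathbb E\,\mathbf w^*B\mathbf w=e_r/e_{r-1}$.

Finally, $C$ has at most $d$ nonzero eigenvalues, so Newton's inequalities say that the sequence $e_j/\binom dj$ is log-concave. Together with (5), this yields

$$\frac{e_r}{e_{r-1}}\le\frac{d+1-r}{r}\cdot\frac{e_1}{d}\le\frac1r-\frac1{d+1}.\qquad\square$$

**Proof of Proposition 3.** Deleting columns, permuting them, and multiplying them by unimodular numbers all preserve (1). We may thus assume that $v_1\ge\dots\ge v_N>0$. Any $k$ or fewer columns are linearly independent, so $N>k$ and $m\ge k$. It is enough to treat $S=\{1,\dots,s\}$, which maximizes $\|\mathbf v_S\|_2$ and minimizes $\|\mathbf v_{\overline S}\|_1$.

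Suppose first that

$$r\,v_{s+1}\le\|\mathbf v_{\overline S}\|_1.\tag{7}$$

We normalize so that $\|\mathbf v_{\overline S}\|_1=1$, and we set $\boldsymbol\lambda=\mathbf v_{\overline S}$, $h=\|\mathbf v_S\|_2^2$, and $p=\|A\mathbf v_S\|_2^2$. We shall write $\boldsymbol\lambda$ as an average of $r$-sparse vectors in two different ways.

The first is the sparse decomposition used in [3, 13]. By (7), $r\boldsymbol\lambda$ belongs to the polytope of points of $[0,1]^{\overline S}$ with coordinate sum $r$, whose vertices are the indicator vectors of sets of size $r$. Hence $\boldsymbol\lambda=\mathbb E\,\mathbf w'$, where $\mathbf w'$ has $r$ entries equal to $1/r$ in $\overline S$ and vanishes elsewhere. Let $V=\mathbb E\|A(\mathbf w'-\boldsymbol\lambda)\|_2^2$. For real $t$, the vector $t\mathbf v_S+\mathbf w'$ is $k$-sparse, and its image has mean $(t-1)A\mathbf v_S$. Taking expectations in (1) gives

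$$\alpha\Big(t^2h+\frac1r\Big)\le(t-1)^2p+V\le\beta\Big(t^2h+\frac1r\Big)\qquad\text{for all }t\in\mathbb R.\tag{8}$$

For the second, let $P$ be the orthogonal projection of $\mathbb C^m$ onto the $s$-dimensional span of the columns indexed by $S$. Let $A_{\overline S}$ consist of the other columns, and put

$$B=A_{\overline S}^*(I-P)A_{\overline S}.$$

This matrix has rank at most $m-s$, and it annihilates $\boldsymbol\lambda$ because $A\boldsymbol\lambda=-A\mathbf v_S$. Its principal submatrices of order $r$ are invertible because any $s+r$ columns of $A$ are independent. Those of order $2$ have norm at most $\beta$ by (1). Let $\mathbf w$, supported in $\overline S$, be given by Lemma 5 with $d=m-s$.

Let $\mathbf z$ be the unique vector supported in $S$ with $A\mathbf z=-PA\mathbf w$. It depends linearly on $\mathbf w$, so $\mathbb E\,\mathbf z=\mathbf v_S$. The vector $\mathbf w+\mathbf z+(t-1)\mathbf v_S$ is $k$-sparse, and its image is the orthogonal sum

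$$(I-P)A\mathbf w+(t-1)A\mathbf v_S .$$

We have $\|\mathbf w\|_2^2\ge1/r$ by the Cauchy–Schwarz inequality, and $\mathbb E\|\mathbf z+(t-1)\mathbf v_S\|_2^2\ge t^2h$ by Jensen's inequality. The lower estimate in (1) therefore implies

$$\alpha\Big(t^2h+\frac1r\Big)\le(t-1)^2p+\beta\Big(\frac1r-\frac1{m+1-s}\Big)\qquad\text{for all }t\in\mathbb R.\tag{9}$$

Define a real number $\ell\in[r,m+1-s]$ by

$$\beta\Big(\frac1r-\frac1\ell\Big)=\min\Big\{V,\ \beta\Big(\frac1r-\frac1{m+1-s}\Big)\Big\}.$$

Then (8) and (9) combine into

$$\alpha\Big(t^2h+\frac1r\Big)\le(t-1)^2p+\beta\Big(\frac1r-\frac1\ell\Big)\le\beta\Big(t^2h+\frac1r\Big)\qquad\text{for all }t\in\mathbb R.$$

The right inequality at $t=-1/(h\ell)$ gives $p\le\beta h/(1+h\ell)$. The left one at $t=\ell/r$ then gives

$$\alpha\,\frac{h\ell^2+r}{r^2}\le\frac{\beta h(\ell-r)^2}{r^2(1+h\ell)}+\frac{\beta(\ell-r)}{r\ell}=\frac{\beta(\ell-r)}{\ell(1+h\ell)}\cdot\frac{h\ell^2+r}{r^2}.$$

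Thus $\ell+h\ell^2\le\gamma(\ell-r)$. With $u=\ell-r$, we obtain $0<u\le m+1-k$ and $h\le\varphi_\delta(u)$, as required.

To remove assumption (7), we transfer the large entries of $\mathbf v_{\overline S}$ to $S$, in the spirit of [3]. For $0\le j<r$, let

$$c_j=\frac1{r-j}\sum_{i>s+j}v_i .$$

Fix the smallest $j$ with $v_{s+j+1}\le c_j$, which exists because $j=r-1$ qualifies. For $i<j$, we have $v_{s+i+1}>c_i$, and consequently $c_{i+1}<c_i$. It follows that $c_j\le c_0$ and that $v_{s+1},\dots,v_{s+j}$ all exceed $c_j$.

Condition (7) holds with $s+j$ and $r':=r-j$ in place of $s$ and $r$, the order $k$ being unchanged. The case already proved provides $u\in(0,m+1-k]$ with

$$\|\mathbf v_S\|_2^2+jc_j^2\le\frac{(\gamma-1)u-r'}{(r'+u)^2}\,(r'c_j)^2 .$$

This says that $\|\mathbf v_S\|_2^2\le c_j^2\,(F(r')-r)$, where

$$F(y):=y+y^2\,\frac{(\gamma-1)u-y}{(y+u)^2}=u\Big[\gamma\Big(\frac y{y+u}\Big)^2+\frac y{y+u}\Big].$$

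In particular $F(r')-r>0$. Since $F$ increases on $(0,\infty)$, we conclude that

$$\|\mathbf v_S\|_2^2\le c_0^2\,(F(r)-r)=\varphi_\delta(u)\,\|\mathbf v_{\overline S}\|_1^2.\qquad\square$$

The construction requires one more inequality. For $S=\{1,\dots,s\}$ and a complex vector $\mathbf z$, put

$$X=\frac1{\sqrt s}\sum_{i\in S}z_i,\qquad Y=\frac1{\sqrt r}\sum_{i\in\overline S}z_i,\qquad D_1=\|\mathbf z_S\|_2^2-|X|^2,\qquad D_2=\|\mathbf z_{\overline S}\|_2^2-|Y|^2 .$$

We always have $D_1\ge0$, whereas $D_2$ may be negative.

**Lemma 6.** *Let $\zeta,\eta\ge0$ and $a,b\in\mathbb R$ with $b\neq0$. If $\eta a^2s\le\zeta b^2r$ and $\eta s\le b^2k$, then every $k$-sparse $\mathbf z$ satisfies*

$$\zeta D_1+\eta D_2+|aX+bY|^2\ge0 .$$

**Proof.** If $\mathbf z_{\overline S}$ is $r$-sparse, then $D_2\ge0$ and the claim is clear. Otherwise it has $r+j$ nonzero entries for some $1\le j\le s$, and $\mathbf z_S$ has at most $s-j$. The Cauchy–Schwarz inequality gives

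$$j|X|^2\le(s-j)D_1,\qquad D_2\ge-\frac j{r+j}|Y|^2 .$$

From $|bY|\le|aX|+|aX+bY|$ and the two assumptions, we get

$$\sqrt{\eta j}\,|Y|\le\sqrt{\frac{r(s-j)}s}\,\sqrt{\zeta D_1}+\sqrt{\frac{kj}s}\,|aX+bY| .$$

Since $r(s-j)+kj=s(r+j)$, another application of the Cauchy–Schwarz inequality yields $\eta j|Y|^2\le(r+j)\big(\zeta D_1+|aX+bY|^2\big)$. The lower bound on $D_2$ finishes the proof. □

**Proof of Proposition 4.** Let $q=\lceil u\rceil$. A direct sum with an identity matrix preserves (1), so we may assume that $m+1=k+q$. Then $\overline S$ has $r+q$ elements.

In Case 1), we use a rescaled projection of the kind found in [6, 3]. Let $\mathbf v$ equal $1$ on $\overline S$ and $\sqrt{((\gamma-1)u-r)/s}\ge1$ on $S$. It has the required ratio of $\ell_1$-norms, and $\|\mathbf v\|_2^2=\gamma u$. Take for the rows of $A/\sqrt\beta$ a real orthonormal basis of $\mathbf v^\perp$, so that

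$$\|A\mathbf z\|_2^2=\beta\Big(\|\mathbf z\|_2^2-\frac{|\langle\mathbf z,\mathbf v\rangle|^2}{\gamma u}\Big).$$

A $k$-sparse $\mathbf z$ vanishes on at least $u$ coordinates, whence $|\langle\mathbf z,\mathbf v\rangle|^2\le(\gamma u-u)\|\mathbf z\|_2^2$. This proves (1).

In Cases 2) and 3), the number $u=r/\delta$ need not be an integer, and the matrix has to compensate for the rounding. Let $\theta=r/q$. We claim that

$$\delta^2\le\theta\le\delta,\qquad1+\delta^2-2\theta\le(1-\delta^2)\frac rs,\qquad2s\le\beta k.\tag{10}$$

The inequality $\theta\le\delta$ is immediate. The integer $K=\lfloor r/\delta^2\rfloor$ is at least $k\ge r+1$, so $(r/\delta)^2=r\cdot r/\delta^2<(K-1)(K+1)<K^2$. Hence $q\le K\le r/\delta^2$, that is, $\theta\ge\delta^2$. In Case 3), the last two claims now follow from $r\ge s$. In Case 2), we have $\delta\ge1/2$, so $q\le2r$ and $\theta\ge1/2$. The second claim follows because $(1-\delta^2)r/s=\delta^2$, and the third because $\beta\ge3/2$ and $k\ge4s/3$.

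Set

$$\eta=\delta-\theta,\qquad\eta'=\delta+\theta,\qquad\zeta=\gamma\eta s/r,\qquad\zeta'=2\delta-\zeta .$$

By (10),

$$\gamma\eta+\frac{\eta'}\gamma=\frac{2\delta(1+\delta^2-2\theta)}{1-\delta^2}\le\frac{2\delta r}s,\qquad\text{that is,}\qquad\zeta'\ge\frac{\eta's}{\gamma r}.\tag{11}$$

In particular $\beta-\zeta=\alpha+\zeta'>0$. Consider the form

$$Q(\mathbf z)=(\beta-\zeta)D_1+\big|\sqrt{\alpha\beta}\,X-\delta Y\big|^2+(1+\theta)\Big(\|\mathbf z_{\overline S}\|_2^2-\frac1{r+q}\Big|\sum_{i\in\overline S}z_i\Big|^2\Big).$$

Its matrix is real and positive semidefinite. It vanishes at the vector $\mathbf v$ that is constant on $S$, constant on $\overline S$, and has $X=\delta$ and $Y=\sqrt{\alpha\beta}$. Therefore $Q(\mathbf z)=\|A\mathbf z\|_2^2$ for a real $m\times(m+1)$ matrix $A$ with $A\mathbf v=0$. Moreover $\|\mathbf v_S\|_1^2=s\delta^2$ and $\|\mathbf v_{\overline S}\|_1^2=r(1-\delta^2)$, which gives the required ratio by (4).

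It remains to verify (1). The last term of $Q$ equals $(1+\theta)D_2+|Y|^2$, and $\|\mathbf z\|_2^2=D_1+D_2+|X|^2+|Y|^2$. Expanding, we obtain

$$\begin{aligned}\beta\|\mathbf z\|_2^2-Q(\mathbf z)&=\zeta D_1+\eta D_2+\delta\big|\sqrt\beta\,X+\sqrt\alpha\,Y\big|^2,\\ Q(\mathbf z)-\alpha\|\mathbf z\|_2^2&=\zeta'D_1+\eta'D_2+\delta\big|\sqrt\alpha\,X-\sqrt\beta\,Y\big|^2 .\end{aligned}$$

Lemma 6 applies to the first line because $\gamma\eta s=\zeta r$ and $\eta\le\delta-\delta^2=\delta\alpha$. It applies to the second because of (11) and because $\eta's\le2\delta s\le\delta\beta k$. Both lines are thus nonnegative on $k$-sparse vectors, which is (1). □

**Remark.** Theorem 2 also gives stability and robustness, with constants independent of $N$. Let $m,k,\delta,\rho$ be as in that theorem, and let $A\in\mathbb C^{m\times N}$ satisfy $\delta_k\le\delta-4\varepsilon$ for some $\varepsilon>0$. Then

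$$\|\mathbf v_S\|_1\le\rho\|\mathbf v_{\overline S}\|_1+\frac{\sqrt k}\varepsilon\|A\mathbf v\|_2\qquad\text{for all $\mathbf v\in\mathbb C^N$ and all $S$ of size $s$.}$$

This is obvious if $\sqrt k\|A\mathbf v\|_2\ge\varepsilon\|\mathbf v\|_1$. Otherwise, the matrix $A'=A-(A\mathbf v)\operatorname{sgn}(\mathbf v)^*/\|\mathbf v\|_1$ has $m$ rows, annihilates $\mathbf v$, and satisfies $\|(A-A')\mathbf z\|_2\le\varepsilon\|\mathbf z\|_2$ for $k$-sparse $\mathbf z$. Its restricted isometry constant of order $k$ is then at most $\delta$, and Theorem 2 applies to it. By [10, Theorem 4.19], if $\mathbf x\in\mathbb C^N$ and $\|A\mathbf x-\mathbf y\|_2\le\nu$, every minimizer $\mathbf x^\sharp$ of $\|\mathbf z\|_1$ subject to $\|A\mathbf z-\mathbf y\|_2\le\nu$ consequently obeys

$$\|\mathbf x-\mathbf x^\sharp\|_1\le\frac{2(1+\rho)}{1-\rho}\min_{|S|=s}\|\mathbf x_{\overline S}\|_1+\frac{4\sqrt k}{(1-\rho)\varepsilon}\,\nu .$$
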